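# An Optimal Convergence Rate for Online Task Reweighting in Non-Convex Few Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

NestedMAML (Killamsetty et al., 2020) learns weights for meta-training tasks from a one-step lookahead on validation tasks. Its convergence theorem bounds the squared weight gradient by $O(T^{-1/2})$ for strongly convex losses and leaves non-convex losses open. We treat the non-convex case, using a stronger measure that cannot be made small by shrinking the learning rate. The original iteration can cycle forever. A variant with a half-step lookahead, restarts and averaging attains $O(T^{-1})$ under the original smoothness assumptions without convexity, and $O(T^{-8/7})$ when the meta-losses have Lipschitz Hessians. It moves only along weighted training gradients and allows nonnegative weights. Its constants do not depend on the dimension or the number of tasks, and a lower bound shows that the exponent $8/7$ is optimal among deterministic guarantees of this kind. We also prove rates for the mini-batch iteration.

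## 1 Introduction

Model-Agnostic Meta-Learning (MAML; Finn et al., 2017) trains an initialization that adapts to a new task in a few gradient steps. Training tasks that are mislabeled or out of distribution can damage this initialization. Killamsetty et al. (2020) therefore give each task a weight and tune the weights on a small, clean validation set.

For example, a hospital may have a large archive of imaging tasks of uneven quality and only a few trusted tasks for a rare disease. The trusted tasks are too few to train on, but they can indicate which archived tasks are useful. This gives the rule that defines the problem: validation gradients choose the weights, and the model moves only along weighted training gradients.

The rule makes acceleration difficult. The permitted directions change with the model, need not span the parameter space, and cannot in general be reversed when weights are nonnegative. We show that the rule nevertheless costs nothing in the worst-case rate.

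**This paper makes three contributions.** 1) We give a reweighting algorithm whose squared normalized meta-gradient is $O(T^{-(4+4\nu)/(4+3\nu)})$ for non-convex meta-losses with $\nu$-Hölder Hessians (Theorem 1). 2) We show that this exponent is optimal for every $\nu\in[0,1]$ (Theorem 2). 3) For the original iteration, we prove an $O(1/T)$ rate when the validation meta-loss is convex, exhibit a cycle when it is not, and show that weight decay restores convergence (Proposition 3 and Theorem 4).

## 2 Related Work

Reweighting by a one-step lookahead goes back to Ren et al. (2018) and Shu et al. (2019), who state $O(T^{-1/2})$ bounds. Flennerhag et al. (2023) view meta-gradient learning as momentum and accelerate it for convex objectives. A separate line studies the exact bi-level objective with a strongly convex lower level. There, Ji et al. (2021) and Roy et al. (2023) obtain squared stationarity of order $1/T$, while Ivanova and Ablin (2023) and Das et al. (2026) identify failures of warm starts and short lookaheads. We know of no earlier rate faster than $1/T$ for online reweighting with general non-convex losses.

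For unconstrained minimization with a Lipschitz Hessian, squared gradient norm $O(T^{-8/7})$ is known (Carmon et al., 2017, up to a logarithm; Li and Lin, 2022). Marumo and Takeda (2023) give the Hölder version, and Criscitiello and Boumal (2020) treat manifolds. Applied to the validation loss, these methods would train on the validation set directly.

The work closest to ours in technique is the online-to-nonconvex conversion of Cutkosky et al. (2023) and its refinement by Patitucci et al. (2025). We take the epoch-wise regret argument and averaging from the former, and the half-step extrapolation from the latter. Their steps lie in a fixed Euclidean ball. Ours lie in a moving set that may be degenerate and one-sided, and we must control a product of two gradient fields. Our lower bound adapts the block chain of Zhou (2026), which builds on Carmon et al. (2020, 2021).

## 3 Preliminaries

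### 3.1 Notations

There are $M$ training meta-losses $F_1,\dots,F_M$ and $N$ validation meta-losses $V_1,\dots,V_N$ on $\mathbb R^d$, and $V=\frac1N\sum_jV_j$. An index $i$ denotes a task, or a pair of a task and a query instance under instance-level weighting. Put
$$G(\theta)=[\nabla F_1(\theta),\dots,\nabla F_M(\theta)],\qquad g(\theta)=G(\theta)^\top\nabla V(\theta).$$
Unmarked norms are Euclidean or operator norms, and $S[x]=x^\top Sx$.

### 3.2 Model-Agnostic Meta-Learning

A task with support loss $\widehat{\mathcal L}$ and query loss $\mathcal L$ has meta-loss $\mathcal L(\theta-\alpha\nabla\widehat{\mathcal L}(\theta))$. We state our assumptions on the meta-losses.

**Assumption 1.** The gradients of all $F_i$ and $V_j$ are bounded by $a>0$ and are $\ell$-Lipschitz, with $\ell>0$. At the initial point, $V-\inf V\le\Delta$.

**Assumption 2 (order $\nu\in[0,1]$).** If $\nu>0$, each $f\in\{F_1,\dots,F_M,V\}$ is twice differentiable and $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu$. If $\nu=0$, nothing more is assumed and we set $H=\ell$.

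**Lemma 1.** *Suppose all support and query losses have $\rho$-bounded, $L$-Lipschitz gradients and $\mathcal B$-Lipschitz Hessians. Then the gradient conditions of Assumption 1 hold with $a=\rho(1+\alpha L)$ and $\ell=L(1+\alpha L)^2+\alpha\rho\mathcal B$. If the support losses also have $\nu$-Hölder third derivatives, Assumption 2 holds with order $\nu$.*

The proof is in Appendix A; the first part is standard (Finn et al., 2019; Fallah et al., 2020). So $\nu=0$ covers the assumptions of Killamsetty et al. with strong convexity removed, for losses bounded below and any $\alpha\ge0$.

## 4 Methodology

### 4.1 Problem Formulation

At step $t$, NestedMAML takes a set $I_t$ of $m$ training indices. We write its iteration with an optional weight decay $\beta\in[0,1]$:
$$
\begin{aligned}
\hat\theta_t&=\theta_t-\frac\eta m\sum_{i\in I_t}(1-\beta)w_i^{(t)}\nabla F_i(\theta_t),\\
w_i^{(t+1)}&=(1-\beta)w_i^{(t)}+\frac{\gamma\eta}m\langle\nabla F_i(\theta_t),v_t\rangle\qquad(i\in I_t),\\
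\theta_{t+1}&=\theta_t-\frac\eta m\sum_{i\in I_t}w_i^{(t+1)}\nabla F_i(\theta_t).
\end{aligned}\tag{1}
$$
Here $v_t$ is $\nabla V(\hat\theta_t)$ or an estimate of it, and weights outside $I_t$ stay fixed. The published update equations are the case $\beta=0$.

The squared gradient of $V(\hat\theta_t)$ with respect to the lookahead weights is $\eta^2\mathcal G_t/m$, where
$$\mathcal G_t=\frac1m\sum_{i\in I_t}\langle\nabla F_i(\theta_t),\nabla V(\hat\theta_t)\rangle^2 .$$
The original theorem bounds $\eta^2\mathcal G_t/m$ with $\eta$ proportional to $1/T$. Since $\mathcal G_t\le a^4$, that quantity is $O(T^{-2})$ wherever the iterates are. An informative guarantee must remove the factor $\eta^2$.

We therefore use $\mathcal G_t$ and the following measure at a single model. Let $\mathcal W$ be a compact convex set with $0\in\mathcal W\subseteq\{w:\|w\|_1\le1\}$. The **normalized meta-gradient** is
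$$\Gamma_{\mathcal W}(\theta)=\max_{w\in\mathcal W}\langle w,g(\theta)\rangle,\qquad\text{where}\quad g(\theta)=-\frac1\eta\nabla_wV(\theta-\eta G(\theta)w)\Big|_{w=0}.$$
It is the fastest rate at which an admissible weighting can decrease $V$. Three choices are of interest:

- $\mathcal W_+=\{w\ge0:\sum_iw_i\le1\}$ gives $\Gamma_+=\max\{0,g_1,\dots,g_M\}$.
- $\mathcal W_2=\{w:\|w\|\le M^{-1/2}\}$ gives $\Gamma_2^2=\frac1M\sum_ig_i^2$, the analogue of $\mathcal G_t$.
- The full $\ell_1$ ball gives $\Gamma_\infty=\max_i|g_i|$, which dominates every other choice.

The measure also expresses robustness. Suppose some admissible mixture of clean tasks satisfies $\|G(\theta)w-\nabla V(\theta)\|\le b$. Then $\Gamma_{\mathcal W}\ge\|\nabla V\|^2-b\|\nabla V\|$, so $\|\nabla V(\theta)\|\le b+\Gamma_{\mathcal W}(\theta)^{1/2}$ however many other tasks are corrupted.

### 4.2 The Half-Step NestedMAML Algorithm

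The algorithm keeps the three stages of (1). It looks ahead by half a step, evaluates all gradients at the lookahead point, and resets the weights every $\tau$ steps.

> **Algorithm 1 (Half-Step NestedMAML).** Input: $\theta,\eta,\tau,K,\mathcal W$.
>
> For each epoch $k=1,\dots,K$:
>
> 1. Set $\theta_0=\theta$, and set $w_0,p_0,z_0$ to zero.
> 2. For $t=0,\dots,\tau-1$:
>    - $y_t=\theta_t-\frac\eta2p_t$;
>    - $w_{t+1}\in\arg\max_{w\in\mathcal W}\big\{\langle g(y_t),w\rangle-\frac{\ell\eta}2\|R(y_t)w-z_t\|^2\big\}$;
>    - $z_{t+1}=R(y_t)w_{t+1}$ and $p_{t+1}=G(y_t)w_{t+1}$;
>    - $\theta_{t+1}=\theta_t-\eta p_{t+1}$.
> 3. Record $\bar y_k=\frac1\tau\sum_ty_t$ and $c_k=\max_{w\in\mathcal W}\langle w,\frac1\tau\sum_tg(y_t)\rangle$. Set $\theta=\theta_\tau$.
>
> Return $\theta_{\rm out}=\bar y_k$ for an epoch with the smallest $c_k$.

There are two options for the matrix $R$.

**Euclidean update.** If $\mathcal W\subseteq\mathcal W_2$, take $R=a\sqrt M\,I$. The weight update is then the projected gradient step $w_{t+1}=\Pi_{\mathcal W}\big(w_t+g(y_t)/(\ell\eta a^2M)\big)$.

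**Gradient-space update.** For any $\mathcal W$, take $R(y)=G(y)$. Then $p_{t+1}$ is the projection of $p_t+\nabla V(y_t)/(\ell\eta)$ onto $G(y_t)\mathcal W$. For $\mathcal W_+$ this is a convex quadratic program.

With either option, the output is the initial point minus a combination of training gradients. The coefficients are nonnegative whenever the weights are.

### 4.3 Convergence of the Half-Step Algorithm

Table 1 compares the guarantees.

| Algorithm | Losses | Quantity | Rate |
|---|---|---|---|
| (1), $\beta=0$ (Killamsetty et al.) | strongly convex | $\eta^2\mathcal G_t/m$ | $O(T^{-1/2})$ |
| (1), $\beta=0$, exact $v_t$ | only $V$ convex | $\mathcal G_t$ | $O(T^{-1})$ |
| (1), $\beta=0$, exact $v_t$ | non-convex | $\mathcal G_t$, $\Gamma_2^2$ | can cycle |
| (1) with decay, sampled $v_t$ | non-convex | $\mathcal G_t$, $\Gamma_2^2$ | $O(T^{-1}+(nT)^{-2/3})$ |
| Algorithm 1 | non-convex, $\nu=0$ | $\Gamma_+^2$, $\Gamma_\infty^2$ | $\Theta(T^{-1})$ |
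| Algorithm 1 | non-convex, $\nu=1$ | $\Gamma_+^2$, $\Gamma_\infty^2$ | $\Theta(T^{-8/7})$ |

*Table 1: Rates after $T$ iterations. The validation batch size is $n$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Lambda=2aH+(2a)^{1-\nu}\ell^{1+\nu}$. For every $\eta>0$ and all integers $\tau,K\ge1$, Algorithm 1 with either update satisfies*
$$\Gamma_{\mathcal W}(\theta_{\rm out})\le\frac{\Delta}{\eta K\tau}+\frac{\ell a^2\eta}{\tau}+4\Lambda(2a\eta\tau)^{1+\nu}.\tag{2}$$
*Given a budget of $T\ge1$ iterations, choose $\eta=\ell^{-1}T^{-\frac{2+\nu}{4+3\nu}}$, $\tau=\lceil T^{\frac{\nu}{4+3\nu}}\rceil$ and $K=\lfloor T/\tau\rfloor$. Then*
$$\Gamma_{\mathcal W}(\theta_{\rm out})^2\le\Big(2\ell\Delta+a^2+4\Lambda(4a/\ell)^{1+\nu}\Big)^2\,T^{-\frac{4+4\nu}{4+3\nu}}.\tag{3}$$

The proof is in Appendix B. Reaching $\Gamma_{\mathcal W}^2\le\epsilon$ takes $O(\epsilon^{-1})$ iterations for $\nu=0$ and $O(\epsilon^{-7/8})$ for $\nu=1$. The original theorem gives $O(\epsilon^{-2})$ for the unnormalized measure.

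Each iteration evaluates every task gradient at one point. For a fixed data set, counting mini-batch evaluations instead multiplies the cost by $\lceil M/m\rceil+\lceil N/n\rceil$ and leaves the exponent unchanged.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Fix $\nu\in[0,1]$ and $T\ge1$. Consider any deterministic algorithm that queries the values and gradients of all meta-losses at $T$ points and then returns an arbitrary point. Some instance satisfying Assumptions 1 and 2 with $a=\ell=H=\Delta=C$ has*
$$\Gamma_\infty(\theta_{\rm out})^2\ge\Gamma_+(\theta_{\rm out})^2\ge c\,T^{-\frac{4+4\nu}{4+3\nu}}.$$

The proof is in Appendix C. The bound also applies to algorithms that train directly on $V$. The instance has $d=O(T)$ and $M$ exponential in $d$, so the optimality concerns guarantees that, like (3), are uniform in $d$ and $M$. For $\nu=1$ the instance meets the loss-level hypotheses of Lemma 1 with absolute constants. For $\nu<1$ we claim optimality only over the class given by Assumptions 1 and 2.

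### 4.4 Convergence of the Mini-Batch Iteration

Some change to the original algorithm is necessary in the non-convex case.

**Proposition 3.** *There is one instance, with $d=M=m=2$ and smooth, compactly supported losses, with the following property. For every $\eta,\gamma>0$, iteration (1) with $\beta=0$ and exact $v_t$ has an initialization with $\|\theta_0\|=1$ and $\|w^{(0)}\|^2\le\gamma$ for which*
$$\Gamma_2(\theta_t)=1,\qquad\mathcal G_t=(1+\gamma\eta^2/2)^{-2}\qquad\text{for all }t.$$

Either convexity of $V$ or weight decay excludes such cycles. To handle validation mini-batches we use the STORM estimator of Cutkosky and Orabona (2019):
$$v_0=\nabla V(\hat\theta_0),\qquad v_{t+1}=\nabla V_J(\hat\theta_{t+1})+(1-\kappa)\big(v_t-\nabla V_J(\hat\theta_t)\big).\tag{4}$$
Here $V_J$ averages $n$ fresh, independent, uniformly drawn validation tasks.

**Theorem 4.** *Let Assumption 1 hold. Put $s=\gamma\eta^2/m$, $\chi=s\ell a^2$ and $E=\Delta+\|w^{(0)}\|^2/(2\gamma)$.*

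*(a) Let $v_t=\nabla V(\hat\theta_t)$ and $\chi\le1/4$. Suppose that $V$ is convex, in which case $\beta=0$ is allowed, or that $\beta\ge\chi$. Then, for every sequence of training batches,*
$$\sum_{t\ge0}\mathcal G_t\le4E/s.$$

*(b) Let the $I_t$ be independent uniform $m$-subsets. Let $\beta=1/2$ and $\chi\le1/11$, and use (4) with $\kappa=108\chi^2/n$. Then*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le\frac{8E}{sT}+\frac{32\kappa a^4}{n},$$
*and twice this bound holds for $\frac1T\sum_{t<T}\mathbb E\,\Gamma_2(\theta_t)^2$. Fixing $\gamma$ and choosing $\eta$ so that $\chi=\frac1{11}\min\{1,(n^2/T)^{1/3}\}$ gives the rate $O(T^{-1}+(nT)^{-2/3})$.*

Both results are proved in Appendix D. In part (a) the step sizes do not depend on $T$, and sampling the training tasks contributes no variance term.

## 5 Conclusion

Online task reweighting converges without convexity once the iteration is suitably modified. With Lipschitz meta-loss Hessians, the optimal deterministic rate for the squared normalized meta-gradient, uniformly in $d$ and $M$, is $T^{-8/7}$. Like the theorem they improve, our results concern the one-step meta-gradient. They do not assert stationarity of the exact nested objective, which may be discontinuous for non-convex losses. The optimal total number of task-gradient evaluations for a given $M$ remains open.

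## References

- Carmon, Duchi, Hinder, Sidford (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML.
- Carmon, Duchi, Hinder, Sidford (2020, 2021). Lower bounds for finding stationary points I, II. Mathematical Programming.
- Criscitiello, Boumal (2020). An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. NeurIPS.
- Das, Patel, Razaviyayn, Mirrokni (2026). Less is more: convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510.
- Fallah, Mokhtari, Ozdaglar (2020). On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS.
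- Finn, Abbeel, Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. ICML.
- Finn, Rajeswaran, Kakade, Levine (2019). Online meta-learning. ICML.
- Flennerhag, Zahavy, O'Donoghue, van Hasselt, György, Singh (2023). Optimistic meta-gradients. arXiv:2301.03236.
- Ivanova, Ablin (2023). A challenge in reweighting data with bilevel optimization. arXiv:2310.17386.
- Ji, Yang, Liang (2021). Bilevel optimization: convergence analysis and enhanced design. ICML.
- Killamsetty, Li, Zhao, Iyer, Chen (2020). A nested bi-level optimization framework for robust few shot learning. arXiv:2011.06782.
- Li, Lin (2022). Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. arXiv:2201.11411.
- Marumo, Takeda (2023). Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073.
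- Patitucci, Jiang, Mokhtari (2025). Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167.
- Ren, Zeng, Yang, Urtasun (2018). Learning to reweight examples for robust deep learning. ICML.
- Roy, So, Ma (2023). Optimization on Pareto sets: on a theory of multi-objective optimization. arXiv:2308.02145.
- Shu, Xie, Yi, Zhao, Zhou, Xu, Meng (2019). Meta-Weight-Net: learning an explicit mapping for sample weighting. NeurIPS.
- Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

# Supplementary Material

## A SMOOTHNESS OF THE META-LOSSES

We use two elementary facts. A bounded Lipschitz map is $\nu$-Hölder for every $\nu\in[0,1]$, and a product of bounded $\nu$-Hölder maps is $\nu$-Hölder. The constants do not depend on the dimension.

**Proof of Lemma 1.** Let $\phi=\theta-\alpha\nabla\widehat{\mathcal L}(\theta)$, $A=I-\alpha\nabla^2\widehat{\mathcal L}(\theta)$ and $F=\mathcal L\circ\phi$. Then $\nabla F=A\nabla\mathcal L(\phi)$. The matrix $A$ is bounded by $1+\alpha L$ and is $\alpha\mathcal B$-Lipschitz. The vector $\nabla\mathcal L(\phi)$ is bounded by $\rho$ and is $L(1+\alpha L)$-Lipschitz. This gives $a$ and $\ell$.

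Under the additional hypothesis,
$$\nabla^2F=A\,\nabla^2\mathcal L(\phi)\,A-\alpha\nabla^3\widehat{\mathcal L}(\theta)\big(\nabla\mathcal L(\phi),\cdot,\cdot\big).$$
Since $\|\nabla^3\widehat{\mathcal L}\|\le\mathcal B$, every factor is bounded and $\nu$-Hölder. Averaging over validation tasks preserves this property. ∎

## B DETAILED CONVERGENCE ANALYSIS

For $f\in\{F_1,\dots,F_M,V\}$, set $S_f=\nabla^2f$ if $\nu>0$ and $S_f=0$ if $\nu=0$. In both cases $\|S_f\|\le\ell$ and $\|S_f(x+h)-S_f(x)\|\le H\|h\|^\nu$. Taylor's formula gives
$$\|\nabla f(x+h)-\nabla f(x)-S_f(x)h\|\le H\|h\|^{1+\nu},\tag{5}$$
$$\big|f(x+h)-f(x)-\langle\nabla f(x),h\rangle-\tfrac12S_f(x)[h]\big|\le H\|h\|^{2+\nu}.\tag{6}$$
Over a distance $r$, each gradient changes by at most $\delta(r)=\min\{\ell r,2a\}\le(2a)^{1-\nu}(\ell r)^\nu$. Hence
$$2aHr^{1+\nu}+\ell r\,\delta(r)\le\Lambda r^{1+\nu}.\tag{7}$$

**Lemma 2 (averaging).** *Suppose $y_0,\dots,y_{\tau-1}$ lie within distance $D$ of their mean $\bar y$. Then*
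$$\Big\|g(\bar y)-\frac1\tau\sum_tg(y_t)\Big\|_\infty\le\Lambda D^{1+\nu}.$$

*Proof.* Fix $i$ and $h$. Let $\delta_F$ and $\delta_V$ be the increments of $\nabla F_i$ and $\nabla V$ from $\bar y$ to $\bar y+h$. Then
$$g_i(\bar y+h)-g_i(\bar y)=\langle\delta_F,\nabla V(\bar y)\rangle+\langle\nabla F_i(\bar y),\delta_V\rangle+\langle\delta_F,\delta_V\rangle.$$
By (5), the first two terms equal a linear function of $h$ up to an error $2aH\|h\|^{1+\nu}$. The third has absolute value at most $\ell\|h\|\,\delta(\|h\|)$. By (7), the total error is at most $\Lambda\|h\|^{1+\nu}$. The linear function averages to zero over $h=y_t-\bar y$. ∎

Now fix an epoch. Write $r=2a\eta$, $\delta=\delta(r)$ and $Z=\sum_{t<\tau}\|z_{t+1}-z_t\|^2$.

**Lemma 3 (movement).** *For either update and every $w\in\mathcal W$:*

1. $\|G(y)w\|\le a$ *and* $\|R(y)w\|\le a$ *for all* $y$*;*
2. $\|y_t-y_{t-1}\|\le r$ *and* $\|(R(y_t)-R(y_{t-1}))w\|\le\delta$ *for* $1\le t<\tau$*;*
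3. $\|p_{t+1}-p_t\|\le\|z_{t+1}-z_t\|+\delta$ *for* $0\le t<\tau$*.*

*Proof.* Part 1 follows from $\|w\|_1\le1$, together with $\|w\|\le M^{-1/2}$ for the Euclidean update. In particular $\|p_t\|,\|z_t\|\le a$.

Next, $y_t-y_{t-1}=-\eta(\frac32p_t-\frac12p_{t-1})$ has norm at most $r$. Each column of $G$ therefore changes by at most $\delta$, which gives part 2.

For the gradient-space update $z_t=p_t$, so part 3 is immediate. For the Euclidean update,
$$p_{t+1}-p_t=G(y_t)(w_{t+1}-w_t)+(G(y_t)-G(y_{t-1}))w_t,$$
where the second term is absent for $t=0$. The first term has norm at most $a\sqrt M\|w_{t+1}-w_t\|=\|z_{t+1}-z_t\|$. The second has norm at most $\delta$. ∎

The next lemma uses the half step. It makes the curvature terms telescope, whatever their sign.

**Lemma 4 (descent).**
$$\sum_{t<\tau}\langle g(y_t),w_{t+1}\rangle\le\frac{V(\theta_0)-V(\theta_\tau)}\eta+\frac{\ell\eta a^2}4+\frac{\ell\eta}2(Z+\tau\delta^2)+6\tau aHr^{1+\nu}.$$

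*Proof.* Let $S_t=S_V(y_t)$. The vectors $\theta_t-y_t=\frac\eta2p_t$ and $\theta_{t+1}-y_t=\frac\eta2p_t-\eta p_{t+1}$ have norm at most $r$. Apply (6) at $y_t$ to each and subtract:
$$V(\theta_{t+1})-V(\theta_t)\le-\eta\langle\nabla V(y_t),p_{t+1}\rangle+\frac{\eta^2}2\big(S_t[p_{t+1}]-\langle p_{t+1},S_tp_t\rangle\big)+2Hr^{2+\nu}.$$
Here $\langle\nabla V(y_t),p_{t+1}\rangle=\langle g(y_t),w_{t+1}\rangle$. Since $S_t$ is symmetric, the quadratic term equals
$$\frac{\eta^2}4\big(S_t[p_{t+1}]-S_t[p_t]+S_t[p_{t+1}-p_t]\big).$$
Because $p_0=0$,
$$\sum_{t<\tau}\big(S_t[p_{t+1}]-S_t[p_t]\big)=S_{\tau-1}[p_\tau]+\sum_{t=1}^{\tau-1}(S_{t-1}-S_t)[p_t]\le\ell a^2+\tau Hr^\nu a^2.$$
By Lemma 3, $\sum_tS_t[p_{t+1}-p_t]\le2\ell(Z+\tau\delta^2)$.

Sum over $t$ and divide by $\eta$. Since $r=2a\eta$, the terms containing $H$ total $(\frac18+4)\tau aHr^{1+\nu}$, which is at most $6\tau aHr^{1+\nu}$. ∎

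**Lemma 5 (comparison with fixed weights).** *For every $w\in\mathcal W$,*
$$\sum_{t<\tau}\langle g(y_t),w-w_{t+1}\rangle\le\frac{\ell\eta}2\big(a^2+4a\delta\tau-Z\big).$$

*Proof.* Let $q_t=R(y_t)w$. First-order optimality of $w_{t+1}$ gives
$$
\begin{aligned}
\langle g(y_t),w-w_{t+1}\rangle&\le\ell\eta\,\langle z_{t+1}-z_t,\;q_t-z_{t+1}\rangle\\
&=\frac{\ell\eta}2\big(\|q_t-z_t\|^2-\|q_t-z_{t+1}\|^2-\|z_{t+1}-z_t\|^2\big).
\end{aligned}
$$
By Lemma 3, $\|q_0-z_0\|^2\le a^2$, and for $t\ge1$,
$$\|q_t-z_t\|^2-\|q_{t-1}-z_t\|^2\le4a\|q_t-q_{t-1}\|\le4a\delta.$$
Sum over $t$ and discard the term $-\|q_{\tau-1}-z_\tau\|^2$. ∎

**Proof of Theorem 1.** Let $D_k$ be the value of $V(\theta_0)-V(\theta_\tau)$ in epoch $k$. Add Lemmas 4 and 5; the terms in $Z$ cancel. Since $\delta\le2a$, we have $\frac{\ell\eta}2(\delta^2+4a\delta)\le\frac32\ell r\delta$. Maximizing over $w$, dividing by $\tau$ and using (7) gives
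$$c_k\le\frac{D_k}{\eta\tau}+\frac{3\ell\eta a^2}{4\tau}+3\Lambda r^{1+\nu}.$$
Each epoch starts where the previous one ended, so $\sum_kD_k\le\Delta$. Therefore
$$\min_kc_k\le\frac\Delta{\eta K\tau}+\frac{\ell\eta a^2}\tau+3\Lambda r^{1+\nu}.$$
By Lemma 3, the points $y_t$ of epoch $k$ lie within $\tau r$ of $\bar y_k$. Lemma 2 and $\|w\|_1\le1$ then give $\Gamma_{\mathcal W}(\bar y_k)\le c_k+\Lambda(\tau r)^{1+\nu}$. This proves (2).

For the stated parameters we have $\tau\le T$, $T/2\le K\tau\le T$ and $\eta\tau\le2\ell^{-1}T^{-2/(4+3\nu)}$. The three terms of (2) are thus at most $T^{-(2+2\nu)/(4+3\nu)}$ times $2\ell\Delta$, $a^2$ and $4\Lambda(4a/\ell)^{1+\nu}$, respectively. Squaring gives (3). ∎

## C PROOF OF THE LOWER BOUND

We prove Theorem 2. Notation introduced here is local to this appendix, and $C$ denotes absolute constants. Chaining path-Laplacian blocks through a suffix readout is the idea of Zhou (2026). The product coupling and the rotation argument follow Carmon et al. (2020). We give a full proof because we need Hölder exponents and globally bounded gradients.

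Set
$$\lambda=(4T+4)^{-2/(4+3\nu)},\qquad k=\lfloor\lambda^{-\nu/2}\rfloor,\qquad B=\lfloor\lambda^{-2-\nu}\rfloor.$$
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $T+1\le kB\le4(T+1)$.

**Step 1: one block.** Let $P$ be the Laplacian of the path on $3k$ vertices and $A=I+18k^2P$. Then $I\preceq A\preceq73k^2I$.

Let $x=A^{-1}e_j$. At a smallest coordinate $i$ we have $(Px)_i\le0$, so $x_i\ge(Ax)_i\ge0$. Summing all rows of $Ax=e_j$ gives $\sum_ix_i=1$. Summing the first $i<3k$ rows gives
$$18k^2(x_i-x_{i+1})=\mathbf 1\{j\le i\}-\sum_{l\le i}x_l\in[-1,1].$$
So every entry of $A^{-1}$ is within $1/(6k)$ of $1/(3k)$.

Let $u$ and $v$ be the indicators of the first $k$ and the last $k$ coordinates, scaled to unit norm. Then
$$x^\top A^{-1}x'\in[\tfrac16,\tfrac12]\qquad\text{for all }x,x'\in\{u,v\}.\tag{8}$$

**Step 2: the chain.** Fix smooth, nonnegative, nondecreasing functions $\Psi,\Phi$ with compactly supported derivatives. Require $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'\ge12$ on $[-1,7]$. For $z=(z_1,\dots,z_B)\in(\mathbb R^{3k})^B$, with the convention $v^\top z_0=1$, define
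$$f(z)=\frac12\sum_bA[z_b]-\Xi(z),\qquad\Xi(z)=\sum_b\Psi(v^\top z_{b-1})\,\Phi(u^\top z_b).$$
The summands of $\Xi$ depend on disjoint sets of at most two orthonormal linear forms. Hence $0\le\Xi\le C_0B$ with $C_0=\sup\Phi$, and $\|\nabla\Xi\|\le C\sqrt B$. For the same reason $\nabla^2\Xi$ is bounded and Lipschitz with absolute constants.

We claim that
$$v^\top z_B<1\quad\Longrightarrow\quad\|\nabla f(z)\|>1.\tag{9}$$
Suppose instead that $\|\nabla f(z)\|\le1$, and let $b$ be the first index with $v^\top z_b<1$. Then $\Psi(v^\top z_{b-1})=1$, so
$$Az_b=\xi u+\xi'v+e,\qquad\xi=\Phi'(u^\top z_b)\ge0,\quad\xi'\ge0,\quad\|e\|\le1.$$
By (8), $1>v^\top z_b\ge(\xi+\xi')/6-1$, so $\xi+\xi'<12$. Applying (8) again gives $u^\top z_b\in[-1,7]$. This forces $\xi\ge12$, a contradiction.

Divide each block into $k+2$ consecutive groups: its first $k$ coordinates, each of its middle $k$ coordinates alone, and its last $k$ coordinates. There are $J=B(k+2)\ge T+1$ groups in all.

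If $z$ is supported on the first $j$ groups, then $\nabla f(z)$ is supported on the first $j+1$. Indeed, $A$ is tridiagonal. The $u$-component of $\nabla\Xi$ in a block $b>1$ vanishes unless $v^\top z_{b-1}>0$. Its $v$-component in any block $b$ vanishes unless $v^\top z_b>0$.

**Step 3: the instance.** Let $d=3kB+T+1$, and let $U\in\mathbb R^{d\times3kB}$ have orthonormal columns. With initial point $0$ and $N=1$, define
$$h(\theta)=\lambda^{2+\nu}f(U^\top\theta/\lambda)+C_0+1,\qquad V=\sqrt h.$$
Since $\lambda^{2+\nu}B\le1$, we have $h\ge1$, and also $h(0)\le C_0+1$. Since $\lambda^\nu k^2\le1$, the Hessian of $h$ is bounded by $C$. Its non-constant part is $-\lambda^\nu U\nabla^2\Xi(U^\top\theta/\lambda)U^\top$, so it is $\nu$-Hölder with constant $C$.

A nonnegative function with $C$-Lipschitz gradient satisfies $\|\nabla h\|^2\le2Ch$. Therefore
$$\nabla V=\frac{\nabla h}{2V},\qquad\nabla^2V=\frac{\frac12\nabla^2h-\nabla V\nabla V^\top}{V}$$
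are bounded by absolute constants. The maps $\nabla V$ and $1/V$ are then bounded and Lipschitz, so $\nabla^2V$ is $\nu$-Hölder with an absolute constant.

Let $F_i(\theta)=\langle n_i,\theta\rangle$, where the unit vectors $n_i$ form a $\frac12$-net of the sphere. Then $\Gamma_+\ge\frac12\|\nabla V\|$, and the $F_i$ do not depend on $U$. Take all support losses to be zero, so that each meta-loss equals its query loss. Assumptions 1 and 2 hold with absolute constants.

**Step 4: hiding the last group.** Let $x_1,\dots,x_T$ be the queries and $x_{T+1}$ the output. Write $U=[U_1,\dots,U_J]$ according to the groups. Once $x_j$ has been produced, choose $U_j$ with orthonormal columns orthogonal to $x_1,\dots,x_j$ and to all earlier columns. Choose any remaining groups in the same way, orthogonal to all $T+1$ points. The dimension $d$ is large enough for this.

For the final $U$, the vector $U^\top x_j$ is supported on the first $j-1$ groups. By Step 2, the answer to query $j$ depends only on $U_1,\dots,U_j$, so the construction is consistent. The last group of $z=U^\top x_{T+1}/\lambda$ is zero, and (9) gives $\|\nabla f(z)\|>1$.

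Finally, $\sum_bA[z_b]\le\sum_b\|Az_b\|^2\le2\|\nabla f(z)\|^2+CB$. Hence
$$h(x_{T+1})\le\|\nabla f(z)\|^2+C\le(1+C)\|\nabla f(z)\|^2,$$
and
$$\Gamma_+(x_{T+1})^2\ge\frac{\lambda^{2+2\nu}\|\nabla f(z)\|^2}{16\,h(x_{T+1})}\ge\frac{\lambda^{2+2\nu}}{16(1+C)}\ge c\,T^{-\frac{4+4\nu}{4+3\nu}}.\qquad∎$$

## D ANALYSIS OF THE MINI-BATCH ITERATION

Put $u_t=\eta w^{(t)}/\sqrt m$ and $G_t=m^{-1/2}[\nabla F_i(\theta_t)]_{i\in I_t}$, so that $\|G_t\|\le a$. Let $u_{t,I}$ be the restriction of $u_t$ to $I_t$, and let $x_t=(1-\beta)u_{t,I}$. With $s=\gamma\eta^2/m$, iteration (1) reads
$$\hat\theta_t=\theta_t-G_tx_t,\qquad(u_{t+1})_{I_t}=x_t+sG_t^\top v_t,\qquad\theta_{t+1}=\theta_t-G_t(u_{t+1})_{I_t}.\tag{10}$$
With $b_t=G_t^\top\nabla V(\hat\theta_t)$ we have $\mathcal G_t=\|b_t\|^2$.

### D.1 Proof of Proposition 3

Take zero support losses. On the disc $\|\theta\|\le2$, set
$$(F_1,F_2)(\theta)=\sqrt2\,(\|\theta\|^2-2)\,\theta,\qquad V(\theta)=-\tfrac12\|\theta\|^2,$$
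and cut these functions off smoothly outside the disc. Identify $\mathbb R^2$ with $\mathbb C$. When $|\theta_t|=1$, the matrix $G_t=2\theta_t\theta_t^\top-I$ is the symmetric isometry $x\mapsto\theta_t^2\bar x$.

Choose $\zeta=e^{i\omega}$ with $2\cos\omega-1=1/(1+s)$. We check that $\theta_t=\zeta^t$ and $u_t=\zeta^{t-1}-\zeta^{t-2}$ solve (10) with $\beta=0$:
$$
\begin{aligned}
\hat\theta_t&=\zeta^t-\zeta^{t+1}+\zeta^{t+2}=\frac{\zeta^{t+1}}{1+s},\\
sG_t^\top\nabla V(\hat\theta_t)&=-\frac s{1+s}\zeta^{t-1}=(2\cos\omega-2)\zeta^{t-1}=u_{t+1}-u_t,\\
\theta_t-G_tu_{t+1}&=\zeta^t-(\zeta^t-\zeta^{t+1})=\theta_{t+1}.
\end{aligned}
$$
Thus $\mathcal G_t=(1+s)^{-2}$ and $\Gamma_2(\theta_t)=\|G_t^\top\nabla V(\theta_t)\|=1$. Also $\|w^{(0)}\|^2/\gamma=|u_0|^2/s=1/(1+s)\le1$. ∎

### D.2 Proof of Theorem 4

Define the energy $\mathcal E_t=V(\theta_t)-\inf V+\|u_t\|^2/(2s)$. It is nonnegative, and $\mathcal E_0\le E$. Let $e_t=v_t-\nabla V(\hat\theta_t)$ and $\varepsilon_t=G_t^\top e_t$. Put $\chi_-=0$ if $V$ is convex and $\chi_-=\chi$ otherwise.

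From (10) and smoothness, using convexity in the second line when it holds,
$$
\begin{aligned}
V(\theta_{t+1})&\le V(\hat\theta_t)-s\langle b_t,b_t+\varepsilon_t\rangle+\tfrac{s\chi}2\|b_t+\varepsilon_t\|^2,\\
V(\hat\theta_t)&\le V(\theta_t)-\langle b_t,x_t\rangle+\tfrac{\chi_-}{2s}\|x_t\|^2,\\
\tfrac1{2s}\|(u_{t+1})_{I_t}\|^2&=\tfrac1{2s}\|x_t\|^2+\langle x_t,b_t+\varepsilon_t\rangle+\tfrac s2\|b_t+\varepsilon_t\|^2.
\end{aligned}
$$
Add these three relations. Using $\chi\le\frac14$, $\|x_t\|^2\le(1-\beta)\|u_{t,I}\|^2$ and the identity $-\langle b,b+\varepsilon\rangle+\frac12\|b+\varepsilon\|^2=\frac12(\|\varepsilon\|^2-\|b\|^2)$, we get
$$\mathcal E_{t+1}-\mathcal E_t\le-\frac s4\|b_t\|^2+\frac{3s}4\|\varepsilon_t\|^2+\langle x_t,\varepsilon_t\rangle-\frac{\beta-\chi_-}{2s}\|u_{t,I}\|^2.\tag{11}$$

**Part (a).** Here $\varepsilon_t=0$ and $\beta\ge\chi_-$. Summing (11) proves the claim.

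**Part (b).** Now $u_{t,I}=2x_t$ and $\beta-\chi_-\ge\frac14$, so the last term of (11) is at most $-\|x_t\|^2/(2s)$. Also $\langle x_t,\varepsilon_t\rangle\le\|x_t\|^2/(4s)+s\|\varepsilon_t\|^2$. With $P_t=\|b_t\|^2+\|x_t\|^2/s^2$, this gives
$$\mathcal E_{t+1}-\mathcal E_t\le-\frac s4P_t+2sa^2\|e_t\|^2.$$
Let $X=\sum_{t<T}\mathbb EP_t$ and $Y=\sum_{t<T}\mathbb E\|e_t\|^2$. Both are finite, and
$$X\le4E/s+8a^2Y.\tag{12}$$

Write $\mathcal N=\nabla V_J-\nabla V$ for the noise of the fresh batch in (4). Then
$$e_{t+1}=(1-\kappa)e_t+\kappa\,\mathcal N(\hat\theta_{t+1})+(1-\kappa)\big(\mathcal N(\hat\theta_{t+1})-\mathcal N(\hat\theta_t)\big).$$
The last two terms have mean zero given the past and $I_{t+1}$. Since $\kappa\le108/121<1$,
$$\mathbb E\|e_{t+1}\|^2\le(1-\kappa)\mathbb E\|e_t\|^2+\frac{2\kappa^2a^2}n+\frac{2\ell^2}n\mathbb E\|\hat\theta_{t+1}-\hat\theta_t\|^2.\tag{13}$$
By (10), $\hat\theta_{t+1}-\hat\theta_t=-sG_t(b_t+\varepsilon_t)-G_{t+1}x_{t+1}$. Together with (12), this yields
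$$\sum_{t\le T-2}\mathbb E\|\hat\theta_{t+1}-\hat\theta_t\|^2\le3a^2s^2(X+a^2Y)\le3a^2s^2(4E/s+9a^2Y).$$
Sum (13) over $t\le T-2$ and use $e_0=0$:
$$\kappa Y\le\frac{2\kappa^2a^2T}n+\frac{24\chi^2E}{na^2s}+\frac{54\chi^2}nY.$$
The last coefficient equals $\kappa/2$, so $Y\le4\kappa a^2T/n+4E/(9a^2s)$. Substituting into (12) gives
$$X\le8E/s+32\kappa a^4T/n.$$
Since $\mathcal G_t\le P_t$, the first bound follows.

For the second bound, $\|G_t^\top\nabla V(\theta_t)\|\le\|b_t\|+\chi\|x_t\|/s$, so $\|G_t^\top\nabla V(\theta_t)\|^2\le2P_t$. The expectation of the left side over $I_t$ is $\Gamma_2(\theta_t)^2$.

Finally, the first bound equals $8E\ell a^2/(\chi T)+3456\,a^4\chi^2/n^2$. The stated choice of $\chi$ makes this $O(T^{-1}+(nT)^{-2/3})$. ∎
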